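# On the Eigenvector Conditioning of PMHSS-Preconditioned Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Euclidean convergence theory of the *preconditioned MHSS* (**PMHSS**) method involves the condition number of an eigenvector matrix. We ask how small the best choice of eigenvectors can make this number. We consider linear finite elements on quasi-uniform meshes for two second-order operators with principal coefficients $wa$ and $ta$, where $w$ and $t$ are scalar functions with contrast $s=(w-t)/(w+t)$. The optimal condition number has the largest possible order, $h^{-1}$, if $s$ is $C^1$ with nonzero gradient near one point or if, in the plane, two homogeneous isotropic materials of different contrast meet in a corner. For the nonnormal test problem of Bai, Benzi and Chen on an $m\times m$ grid it lies between $\sqrt{m-1}$ and $\sqrt{12m}$, although computations had suggested that it stays bounded. Nevertheless, when $s$ is Lipschitz, GMRES with the parameter-free PMHSS preconditioner has Euclidean relative residual at most $Ck(\sqrt2-1)^k$ after $k$ steps, with $C$ independent of $h$. The factor $k$ cannot be removed.

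**Keywords:** complex symmetric linear system, PMHSS iteration, eigenvector condition number, GMRES, mesh-independent convergence.

**AMS(MOS) Subject Classifications:** 65F10, 65F35, 65N30.

## 1 Introduction

Let $\mathbf W,\mathbf T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite matrices without a common null vector. We are concerned with the system

$$\mathbf A\mathbf x=\mathbf b,\qquad \mathbf A=\mathbf W+i\mathbf T. \tag{1.1}$$

For this system Bai, Benzi and Chen [1] introduced the PMHSS iteration and the preconditioner

$$\mathbf F(\alpha)=\frac{(\alpha+1)(1+i)}{2\alpha}(\alpha\mathbf W+\mathbf T),\qquad\alpha>0.$$

They enclosed the eigenvalues of $\mathbf F(\alpha)^{-1}\mathbf A$ in a disk that depends only on $\alpha$. To obtain a Euclidean convergence bound from such an enclosure, one multiplies by the spectral condition number $\kappa_2(\mathbf X)$ of an eigenvector matrix $\mathbf X$. By [1, Theorem 3.2], one choice gives $\kappa_2(\mathbf X)=\sqrt{\kappa_2(\alpha\mathbf W+\mathbf T)}$, which is of order $h^{-1}$ for elliptic problems with mesh size $h$. By [1, Theorem 3.3], rescaling reduces this to $1$ when $\mathbf A$ is normal.

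The relevant quantity is therefore the infimum $\kappa_\star$ of $\kappa_2(\mathbf X)$ over all eigenvector matrices. It is mentioned in [1, Remark 3.1] and set aside as hard to compute. Experiments on a nonnormal example in [1, Section 4] suggested that it stays bounded under mesh refinement. This paper asks whether the factor $h^{-1}$ is merely an effect of bad scaling.

General results on scaling do not decide the question. Normalizing the columns is optimal among column scalings up to a factor $\sqrt n$ [15], but for planar problems $\sqrt n$ is itself of order $h^{-1}$. Demmel [7] bounds the optimum in terms of spectral projectors, whose norms are not known here. The eigenvalues of preconditioned elliptic operators are well understood [9, 10]. The Euclidean norm of the preconditioned matrix was studied in [11, 12]; it is bounded under suitable regularity and boundary conditions and may grow otherwise. In an energy norm, mesh-independent convergence bounds are standard; see [13] for shifted systems. Converting energy estimates by norm equivalence, as in [14], costs $O(\log h^{-1})$ additional steps.

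We show that the factor $h^{-1}$ is not an effect of scaling. Any smooth variation of the contrast between the two operators forces $\kappa_\star\ge ch^{-1}$, and so does a material corner in the plane. For piecewise smooth coefficients on a polyhedral partition, every nonconstant contrast forces $\kappa_\star\ge ch^{-1/2}$. Mesh-independent convergence therefore needs a different explanation, and we give one for Lipschitz contrast. For a nonconstant $C^1$ contrast and two coercive operators, we show that the constant which replaces $\kappa_\star$ for polynomials of degree $k$ has exact order $\min\{k,h^{-1}\}$. We are not aware of earlier results of this kind.

The lower bounds adapt two mechanisms known for continuous problems. One is phase mixing in a cold plasma [2], which is related to the energy transfer by operators of order zero in [4]. The other is the wave that travels into a material corner [3]. In both cases we use Cook's argument from scattering theory [6], and the work lies in following the wave down to the scale of an unstructured mesh. The upper bounds compare the preconditioned operator with a multiplication operator, an idea related to [5, 9].

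Section 2 fixes the setting, and Section 3 contains the lower and upper bounds. Section 4 treats three model problems, including the nonnormal example of [1]. Section 5 collects conclusions and open questions.

## 2 The Optimal Eigenvector Condition Number

Put

$$\mathbf P=\mathbf W+\mathbf T,\qquad \mathbf Q=\mathbf W-\mathbf T,\qquad \mathbf Z=\mathbf P^{-1}\mathbf Q.$$

The matrix $\mathbf Z$ is self-adjoint in the inner product defined by $\mathbf P$, and its spectrum lies in $[-1,1]$. Since $\mathbf A=\frac{1+i}{2}(\mathbf P-i\mathbf Q)$, we have

$$\mathbf F(\alpha)^{-1}\mathbf A=\frac{2\alpha}{\alpha+1}\big((\alpha+1)\mathbf I+(\alpha-1)\mathbf Z\big)^{-1}(\mathbf I-i\mathbf Z).$$

This is an injective function of $\mathbf Z$. Hence the eigenspaces do not depend on $\alpha$, and

$$\kappa_\star=\inf\{\kappa_2(\mathbf X):\ \mathbf X\in\mathbb C^{n\times n},\ \mathbf X^{-1}\mathbf Z\mathbf X\text{ is diagonal}\}.$$

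Write $\|f\|_\infty=\sup_{[-1,1]}|f|$. Diagonalization and [1, Theorem 3.2] give

$$\|f(\mathbf Z)\|_2\le\kappa_\star\|f\|_\infty,\qquad \kappa_\star\le\sqrt{\kappa_2(\mathbf P)}. \tag{2.1}$$

For polynomials of degree at most $k$, the best constant in the first inequality is

$$\Gamma_k=\max\{\|p(\mathbf Z)\|_2:\ \deg p\le k,\ \|p\|_\infty\le1\},\qquad 1\le\Gamma_k\le\kappa_\star .$$

For $\alpha=1$, the PMHSS iteration matrix is $\mathbf L=\frac12(\mathbf I+i\mathbf Z)$. By *PMHSS-GMRES* we mean GMRES with the right preconditioner $\mathbf F(1)$. Its residuals satisfy

$$\|\mathbf r^{(k)}\|_2=\min\{\|p(\mathbf Z^T)\mathbf r^{(0)}\|_2:\ \deg p\le k,\ p(-i)=1\}. \tag{2.2}$$

As $\|p(\mathbf Z^T)\|_2=\|p(\mathbf Z)\|_2$, bounds on this norm also cover the preconditioned residuals of left-preconditioned GMRES.

**Problem 2.1. (The Elliptic Model Problem)** Let $\Omega\subset\mathbb R^d$ be a bounded, connected, polyhedral Lipschitz domain. Let $V\subset H^1(\Omega)$ consist of the complex functions that vanish on a given, possibly empty, union of faces. Define

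$$P(u,v)=\int_\Omega \big(a\nabla u\cdot\nabla\bar v+c_1u\bar v\big),\qquad Q(u,v)=\int_\Omega \big(s\,a\nabla u\cdot\nabla\bar v+c_2u\bar v\big).$$

All coefficients are real, bounded and measurable. The matrix $a$ is symmetric and uniformly positive definite, and the scalar *contrast* $s$ satisfies $|s|\le1$. We assume that $P$ is coercive on $V$ and that $|Q(u,u)|\le P(u,u)$.

Let $V_h\subset V$ be the continuous piecewise linear functions on shape-regular, quasi-uniform simplicial meshes with maximal element diameter $h$. Let $\mathbf P$ and $\mathbf Q$ be the matrices of the two forms in the nodal basis, and set $\mathbf W=\frac12(\mathbf P+\mathbf Q)$ and $\mathbf T=\frac12(\mathbf P-\mathbf Q)$.

For example, the operators $-\nabla\cdot w\nabla$ and $-\nabla\cdot t\nabla$ correspond to $a=(w+t)I$ and $s=(w-t)/(w+t)$.

We identify a function in $V_h$ with its nodal vector and write $\|u\|_E=P(u,u)^{1/2}$. Nodal interpolation is denoted by $I_h$, and the $P$-orthogonal projection onto $V_h$ by $\Pi_h$. Positive constants $c$ and $C$ are independent of $h$ and $k$.

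We use three standard facts. First, $\|u\|_{L^2}$ is uniformly equivalent to $h^{d/2}\|u\|_2$ on $V_h$, so matrix 2-norms are equivalent to $L^2$ operator norms. Second, $\Pi_hu\to u$ in $V$ for every $u\in V$. Third, $\kappa_2(\mathbf P)\le Ch^{-2}$, so that

$$\kappa_\star\le Ch^{-1}. \tag{2.3}$$

If $Y$ is self-adjoint with respect to $P$ and $u_\tau$ is a $C^1$ curve, then differentiating $e^{-i\tau Y}u_\tau$ gives

$$\|e^{-i(\tau_1-\tau_0)Y}u_{\tau_1}-u_{\tau_0}\|_E\le\int_{\tau_0}^{\tau_1}\|u_\tau'-iYu_\tau\|_E\,d\tau. \tag{2.4}$$

The following lemma converts such energy estimates into lower bounds in $L^2$.

**Lemma 2.1.** *For each nonzero $u\in V$ there is $\gamma>0$ such that $\|v\|_{L^2}\ge\gamma$ whenever $v\in V$ and $\|v-u\|_E\le\frac34\|u\|_E$.*

*Proof.* Otherwise a sequence of such $v$ tends to zero in $L^2$. Being bounded in $V$, it tends to zero weakly in $V$. Weak lower semicontinuity of the norm then gives $\|u\|_E\le\frac34\|u\|_E$, a contradiction. □

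## 3 Theoretical Results

We first show that (2.3) is sharp under a purely local hypothesis. No smoothness of $a$ is required.

**Theorem 3.1.** *In Problem 2.1, let $s$ be of class $C^1$ near a point of $\Omega$ at which $\nabla s\ne0$. Then*

$$\Gamma_k\ge c\min\{k,h^{-1}\}\quad(k\ge1),\qquad\text{and hence}\qquad ch^{-1}\le\kappa_\star\le Ch^{-1}.$$

*Proof.* After renumbering the coordinates, choose a ball $B$ with $\bar B\subset\Omega$ such that $\Phi=(s,x_2,\dots,x_d)$ is a $C^1$ diffeomorphism near $\bar B$. Fix a real $\chi\in C_c^\infty(B)$ with $\int\chi^2a\nabla s\cdot\nabla s=1$. Let $h$ be so small that all elements meeting $\operatorname{supp}\chi$ lie in $B$. For $\tau\ge1$ put

$$U_\tau=\tau^{-1}\chi e^{i\tau s},\qquad u_\tau=I_hU_\tau,\qquad y_\tau=-iu_\tau'=I_h\big((s+i/\tau)U_\tau\big). \tag{3.1}$$

The functions $U_\tau$ and $sU_\tau$ are Lipschitz uniformly in $\tau$, and

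$$\|u_\tau\|_E\le C_0,\qquad\|u_\tau\|_{L^2}\le C/\tau,\qquad\lim_{\tau\to\infty}\|U_\tau\|_E=1. \tag{3.2}$$

For $v\in V_h$ we have

$$P(y_\tau-\mathbf Zu_\tau,v)=\int a(\nabla y_\tau-s\nabla u_\tau)\cdot\nabla\bar v+\int(c_1y_\tau-c_2u_\tau)\bar v. \tag{3.3}$$

To estimate the first integral, fix a point $x$ inside an element that meets $\operatorname{supp}\chi$, and put $\sigma=s(x)$. At $x$,

$$\nabla y_\tau-\sigma\nabla u_\tau=\nabla I_h\big(\chi\,\varphi(s)\big),\qquad \varphi(z)=\tau^{-1}(z-\sigma+i/\tau)e^{i\tau z}.$$

Now $|\varphi(\sigma)|=\tau^{-2}$ and $\varphi'(z)=i(z-\sigma)e^{i\tau z}$. At the vertices of the element we therefore have $\chi\varphi(s)=\chi\varphi(\sigma)+O(h^2)$, uniformly in $\tau$. It follows that

$$|\nabla y_\tau-s\nabla u_\tau|\le C(\tau^{-2}+h).$$

In the second integral of (3.3), the uniform Lipschitz bounds give

$$c_1y_\tau-c_2u_\tau=\tau^{-1}qe^{i\tau s}+O(\tau^{-2}+h),\qquad q=(c_1s-c_2)\chi.$$

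Let $N(\tau)$ be the norm of the functional $v\mapsto\int qe^{i\tau s}\bar v$ on $(V,\|\cdot\|_E)$. Multiply $v$ by a cutoff in $C_c^\infty(B)$ that equals one on $\operatorname{supp}\chi$, and change variables by $\Phi$. Plancherel's theorem yields a fixed $g\in L^2(\mathbb R^d)$ such that

$$N(\tau)^2\le C\int_{\mathbb R^d}\frac{|g(\xi)|^2}{1+(\xi_1+\tau)^2}\,d\xi .$$

Thus $N$ is square integrable, and $\int_{\tau_0}^\infty\tau^{-1}N(\tau)\,d\tau\le C\tau_0^{-1/2}$. From (3.3) and (2.4) we obtain, for $1\le\tau_0\le\tau_1$,

$$\|e^{-i(\tau_1-\tau_0)\mathbf Z}u_{\tau_1}-u_{\tau_0}\|_E\le C_1\big(\tau_0^{-1/2}+h\tau_1\big). \tag{3.4}$$

Fix $\tau_0$ with $C_1\tau_0^{-1/2}\le\frac18$ and $\|U_{\tau_0}\|_E\ge\frac23$, and set

$$\tau_1=\min\{k/6,\ (8C_1h)^{-1}\}.$$

Since $\Gamma_k\ge1$, it suffices to consider large $k$ and small $h$. Then $\tau_1\ge\tau_0$ and $2^{-k}C_0\le\frac18$. Also $\|u_{\tau_0}-U_{\tau_0}\|_E\le\frac18$, because $U_{\tau_0}\in C_c^1(B)$.

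Let $p$ be the Taylor polynomial of degree $k$ of $e^{-i(\tau_1-\tau_0)z}$ at zero. Its error on $[-1,1]$ is at most $\tau_1^{k+1}/(k+1)!\le2^{-k}$. Hence $\|p\|_\infty\le2$, and (3.4) gives

$$\|p(\mathbf Z)u_{\tau_1}-U_{\tau_0}\|_E\le\tfrac12\le\tfrac34\|U_{\tau_0}\|_E.$$

By Lemma 2.1, $\|p(\mathbf Z)u_{\tau_1}\|_{L^2}\ge\gamma$ with $\gamma$ independent of $h$ and $k$. Comparison with (3.2) shows that $\|p(\mathbf Z)\|_2\ge c\tau_1$, which proves the bound on $\Gamma_k$. Taking $k\ge h^{-1}$ and using (2.3) completes the proof. □

**Remark 3.1.** If $c_1=c_2=0$, replacing $s$ by $s_0+\varepsilon s$ with constants $s_0$ and $\varepsilon\ne0$ does not change the eigenvectors. An arbitrarily small variation of the contrast thus raises $\kappa_\star$ from $1$ to at least $ch^{-1}$, with $c$ independent of $\varepsilon$.

Piecewise constant coefficients can have the same effect.

**Theorem 3.2.** *In Problem 2.1, let $d=2$. Suppose that a disk $B$ with $\bar B\subset\Omega$ consists of two sectors with half-angles $\beta_1\ne\beta_2$, and that $a=a_jI$ and $s=s_j$ are constant on the $j$-th sector, with $s_1\ne s_2$. Then $ch^{-1}\le\kappa_\star\le Ch^{-1}$, whether or not the meshes resolve the interface.*

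*Proof.* We may assume that $h$ is small. Use polar coordinates at the centre of $B$, so that the sectors are $|\theta|<\beta_1$ and $|\theta-\pi|<\beta_2$. Extend the coefficients along rays to functions $\hat a$ and $\hat s$ on the plane, and put $\|u\|_*^2=\int_{\mathbb R^2}\hat a|\nabla u|^2$. On $H_0^1(B)$ this norm is equivalent to $\|\cdot\|_E$.

For $\xi>0$ let $\phi_\xi(\theta)$ equal $\cosh(\xi\theta)/\cosh(\xi\beta_1)$ on the first sector and $\cosh(\xi(\theta-\pi))/\cosh(\xi\beta_2)$ on the second. The function $r^{i\xi}\phi_\xi(\theta)$ is harmonic in each sector and continuous across the two rays. Matching fluxes shows that it solves $\nabla\cdot((\hat s-\lambda)\hat a\nabla u)=0$ away from the origin, where

$$\lambda(\xi)=\frac{a_1s_1\tanh(\xi\beta_1)+a_2s_2\tanh(\xi\beta_2)}{a_1\tanh(\xi\beta_1)+a_2\tanh(\xi\beta_2)}.$$

The limits of $\lambda$ at $0$ and $\infty$ differ. We can therefore choose a compact interval $\Xi\subset(0,\infty)$ on which $\lambda'\neq0$, and a real $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(\lambda(\xi))=\xi$ on $\Xi$.

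For smooth $g$ supported in $\Xi$ define

$$Jg=\int g(\xi)\,r^{i\xi}\phi_\xi(\theta)\,d\xi.$$

Put $\rho=\log r$ and integrate by parts in $\xi$. In each sector, $Jg$ and its $(\rho,\theta)$-derivatives up to order two are then bounded by $C\|g\|_{C^3}(1+|\rho|)^{-3}$. In particular $\|Jg\|_*<\infty$. A point has zero capacity in the plane, so

$$\int\hat s\hat a\,\nabla Jg\cdot\nabla\bar v=\int\hat a\,\nabla J(\lambda g)\cdot\nabla\bar v \tag{3.5}$$

for every compactly supported $v\in H^1(\mathbb R^2)$. Let $J_hg$ be the best approximation to $Jg$ in $\|\cdot\|_*$ by functions of $V_h$ supported in $\bar B$. It depends linearly and continuously on $g\in C^3$.

Put $g_R=e^{iR\xi}g$, so that $Jg_R(x)=Jg(e^Rx)$. Let $\ell=\log h^{-1}$ and $M=\min\{R,\ell-R\}$, and suppose that $M$ exceeds a large constant. Fix $\psi\in C_c^\infty(-1,1)$ equal to one on $[-\frac12,\frac12]$, and define

$$F_R=\psi\big(4(\rho+R)/M\big)\,Jg_R.$$

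This function is supported in the annulus $he^{3M/4}\le r\le e^{-R+M/4}$, which lies well inside $B$. By conformal invariance of the Dirichlet integral,

$$\|Jg_R-F_R\|_*\le C\|g\|_{C^3}M^{-5/2}.$$

The gradient of $F_R-I_hF_R$ is at most $C\|g\|_{C^3}\,h/r^2$ on elements inside a sector, and at most $C\|g\|_{C^3}/r$ on elements meeting the two rays. Integration gives

$$\|F_R-I_hF_R\|_*\le C\|g\|_{C^3}e^{-3M/8},\qquad\|I_hF_R\|_{L^2}\le C\|g\|_{C^3}e^{-R+M/4}. \tag{3.6}$$

Consequently $Jg_R$, $F_R$, $I_hF_R$ and $J_hg_R$ are within $C\|g\|_{C^3}M^{-2}$ of each other in $\|\cdot\|_*$. Poincaré's inequality for $J_hg_R-I_hF_R$ also gives $\|J_hg_R\|_{L^2}\le C\|g\|_{C^3}M^{-2}$.

Extend $v\in V_h$ to a compactly supported function by a bounded $H^1$ extension operator, and subtract (3.5) from $Q(J_hg_R,v)-P(J_h(\lambda g_R),v)$. The preceding bounds, for $g$ and for $\lambda g$, yield

$$\|\mathbf ZJ_hg_R-J_h(\lambda g_R)\|_E\le C\|g\|_{C^3}M^{-2}. \tag{3.7}$$

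Now fix $g\ne0$. Apply (3.7) to $e^{it\lambda}g$, whose $C^3$ norm is at most $C(1+|t|)^3$, and use (2.4) in the variable $t$. This gives

$$\|e^{it\mathbf Z}J_hg_R-J_h(e^{it\lambda}g_R)\|_E\le C(1+|t|)^4M^{-2},\qquad t\in\mathbb R.$$

Integrating against the rapidly decreasing Fourier transform of $\zeta$, we find

$$\|\zeta(\mathbf Z)J_hg_R-J_h(\xi g_R)\|_E\le CM^{-2}.$$

Since $\frac{d}{dR}J_hg_R=iJ_h(\xi g_R)$, we may apply (2.4) again, with $Y=\zeta(\mathbf Z)$, on $R_0\le R\le\ell-R_0$. With $f=e^{-i(\ell-2R_0)\zeta}$ and $v_h=I_hF_{\ell-R_0}$ we obtain

$$\|f(\mathbf Z)v_h-F_{R_0}\|_E\le C/R_0.$$

For $\ell\ge2R_0$ the function $F_{R_0}$ is independent of $h$, and $\|F_{R_0}\|_*\to\|Jg\|_*>0$ as $R_0\to\infty$. Fix $R_0$ so large that Lemma 2.1 applies. Then $\|f(\mathbf Z)v_h\|_{L^2}\ge\gamma$, whereas $\|v_h\|_{L^2}\le Ch$ by (3.6). As $|f|=1$, the result follows from (2.1) and (2.3). □

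A jump of the contrast already affects the norm of $\mathbf Z$, much as mismatched boundary conditions do in [11, 12].

**Theorem 3.3.** *In Problem 2.1, let $\Omega$ be partitioned into finitely many convex polyhedra, on each of which $a$ and $s$ are $C^2$ up to the boundary. Then:*

*(i) if $s$ jumps across an interior face, $\|\mathbf Z\|_2\ge ch^{-1/2}$ for small $h$;*

*(ii) if $s$ is not constant, $\kappa_\star\ge ch^{-1/2}$.*

*Proof.* Choose coordinates in which the face lies in $\{x_1=0\}$ and the one-sided limits $s_\pm$ differ at the origin, a relative interior point of the face. Take a smooth $\psi\ge0$ with $\psi(0)>0$, supported so near the origin that $s_--s_+$ has one sign there. Put $w=\psi x_1/a_{11}$.

This function is continuous and piecewise $C^2$, and its flux $(a\nabla w)_1$ equals $\psi$ on both sides of the face. Integration by parts gives, for $u\in V$,

$$|P(u,w)|\le C\|u\|_{L^2},\qquad \Big|Q(u,w)-\int_{x_1=0}(s_--s_+)\psi u\Big|\le C\|u\|_{L^2}.$$

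The elements meeting the face have total volume $O(h)$, so $\|w-\Pi_hw\|_E\le\|w-I_hw\|_E\le Ch^{1/2}$.

For $M\ge2$ with $Mh\le1$, let $v=I_h\big(\psi\max\{0,1-|x_1|/(Mh)\}\big)$. Then $\|v\|_{L^2}\le C(Mh)^{1/2}$ and $\|v\|_E\le C(Mh)^{-1/2}$, and $v\ge\psi/2-Ch$ on the face. Therefore

$$C\|\mathbf Zv\|_{L^2}\ge|P(\mathbf Zv,w)|=|Q(v,\Pi_hw)|\ge c-C(Mh)^{1/2}-CM^{-1/2},$$

with constants independent of $M$. Fixing a large $M$ proves (i).

If $s$ is not constant, then either it jumps across a face or $\nabla s\ne0$ somewhere inside a piece. Thus (ii) follows from (i), (2.1) and Theorem 3.1. □

**Remark 3.2.** The exponent $\frac12$ is sharp. Take $\Omega=(-1,1)$ with Dirichlet conditions, $a=1$, $s=\frac12\operatorname{sign}x$, $c_1=c_2=0$, and a uniform mesh with a node at zero. The hat functions at the other nodes are eigenvectors, and so is $1-|x|$. After Euclidean normalization, the last vector has an entry of order $h^{1/2}$ at zero. The resulting matrix satisfies $\|\mathbf X\|_2\le\sqrt2$ and $\|\mathbf X^{-1}\|_2\le Ch^{-1/2}$.

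Divergence of $\kappa_\star$ can be proved with no regularity of the contrast at all. The next theorem applies, for instance, when $\mathbf W$ is the discrete Laplacian and $\mathbf T$ has any nonconstant, bounded, measurable scalar coefficient.

**Theorem 3.4.** *In Problem 2.1, let $c_1=c_2=0$, and let $\tilde a=(1+\vartheta s)a$ be Lipschitz and uniformly positive definite for some $\vartheta\in\mathbb R$. If $s$ is constant almost everywhere, then $\kappa_\star=1$. Otherwise $\kappa_\star\to\infty$ as $h\to0$.*

*Proof.* For constant $s$ we have $\mathbf Z=s\mathbf I$. Suppose that $s$ is not constant and that $\kappa_\star$ is bounded along a sequence $h\to0$. Define $\mathcal Z$ on $V$ by $P(\mathcal Zu,v)=Q(u,v)$. Since $\mathbf Z=\Pi_h\mathcal Z$ on $V_h$, we have $f(\mathbf Z)\Pi_hu\to f(\mathcal Z)u$ in $V$ for polynomials $f$, and hence for continuous $f$. By (2.1),

$$\|f(\mathcal Z)u\|_{L^2}\le C\|f\|_\infty\|u\|_{L^2},\qquad u\in V. \tag{3.8}$$

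Put $\tilde s=s/(1+\vartheta s)$. The form $P+\vartheta Q$ is coercive, so some continuous $f$ equals $z/(1+\vartheta z)$ on the spectrum of $\mathcal Z$. Given a ball $B$ with $\bar B\subset\Omega$, take $w\in C_c^\infty(\Omega)$ equal to $x_j$ on $B$. As $\nabla\cdot(\tilde a\nabla w)\in L^2$, (3.8) gives

$$\Big|\int\tilde s\,(\tilde a\nabla v)_j\Big|=|Q(v,w)|=|(P+\vartheta Q)(f(\mathcal Z)v,w)|\le C\|v\|_{L^2},\qquad v\in H_0^1(B).$$

Insert $v=(\tilde a^{-1})_{jl}\varphi$ with $\varphi\in C_c^\infty(B)$ and sum over $j$. The result is $|\int\tilde s\,\partial_l\varphi|\le C\|\varphi\|_{L^2}$. Hence $\tilde s$, and therefore $s$, belongs to $H^1_{\rm loc}(\Omega)$.

Choose a real $\chi\in C_c^\infty(\Omega)$ with $\int\chi^2a\nabla s\cdot\nabla s=1$. The functions $U_\tau$ of (3.1) form a $C^1$ curve in $V$ with $\|U_\tau\|_E\to1$, and

$$\nabla(-iU_\tau')-s\nabla U_\tau=i\tau^{-2}e^{i\tau s}\nabla\chi.$$

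By (2.4), $e^{-i\tau\mathcal Z}U_\tau$ converges in $V$ to a function of energy norm one. By (3.8), its $L^2$ norm is $O(1/\tau)$. This is a contradiction. □

We now turn to convergence. The following algebraic theorem replaces $\kappa_\star$ by a measure $\eta$ of the distance from $\mathbf Z$ to a symmetric matrix. When $\mathbf A$ is normal, one may take $\mathbf D=\mathbf Z$, which gives $\eta=0$.

**Theorem 3.5.** *Let $\mathbf A$ be as in (1.1), let $\mathbf D$ be real symmetric with $\|\mathbf D\|_2\le1$, and put*

$$\eta=\|\mathbf P^{-1/2}\|_2\,\|\mathbf P^{-1/2}(\mathbf Q-\mathbf P\mathbf D)\|_2 .$$

*Then, for $k\ge1$:*

*(i) $\|\mathbf L^k\|_2\le(1+\eta k/\sqrt2)\,2^{-k/2}$;*

*(ii) PMHSS-GMRES satisfies $\|\mathbf r^{(k)}\|_2\le4(1+2\eta k)(\sqrt2-1)^k\|\mathbf r^{(0)}\|_2$;*

*(iii) if the spectra of $\mathbf Z$ and $\mathbf D$ lie in $[-1+\delta,1-\delta]$ with $\delta>0$, then $\Gamma_k\le1+e\eta k/\delta$.*

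*Proof.* Put $\widetilde{\mathbf Z}=\mathbf P^{-1/2}\mathbf Q\mathbf P^{-1/2}$ and $\mathbf E=\mathbf P^{-1/2}(\mathbf Q-\mathbf P\mathbf D)$. For any $f$ and $g$,

$$\|f(\mathbf Z)(\mathbf Z-\mathbf D)g(\mathbf D)\|_2=\|\mathbf P^{-1/2}f(\widetilde{\mathbf Z})\,\mathbf E\,g(\mathbf D)\|_2\le\eta\|f\|_\infty\|g\|_\infty. \tag{3.9}$$

Telescoping expresses $\mathbf L^k-2^{-k}(\mathbf I+i\mathbf D)^k$ as a sum of $k$ such terms, each of norm at most $\frac12\eta\,2^{-(k-1)/2}$. This proves (i).

Statement (ii) is trivial for $k=1$. For $k\ge2$ let $p=\frac12(\mathcal T_k-\mathcal T_{k-2})$, where $\mathcal T_j$ are the Chebyshev polynomials. Their three-term recurrence gives

$$\frac{p(x)-p(y)}{x-y}=\mathcal T_{k-1}(x)+2\sum_{j=1}^{k-2}\mathcal T_{k-1-j}(x)\mathcal T_j(y)+\mathcal T_{k-1}(y).$$

By (3.9), $\|p(\mathbf Z)-p(\mathbf D)\|_2\le2(k-1)\eta$. Moreover, $\|p(\mathbf D)\|_2\le1$ and

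$$|p(-i)|=\frac{(1+\sqrt2)^{k-1}-(1-\sqrt2)^{k-1}}{\sqrt2}\ge\frac{(1+\sqrt2)^k}{4}.$$

Inserting $p/p(-i)$ into (2.2) proves (ii).

For (iii), let $\deg p\le k$ and $\|p\|_\infty\le1$. On the ellipse with semiaxes $\cosh(1/k)$ and $\sinh(1/k)$, Bernstein's growth estimate gives $|p|\le e$. By convexity, the ellipse encloses the disk of radius $\delta/k$ about each $x\in[-1+\delta,1-\delta]$. Every tangent line is thus at distance at least $\delta/k$ from $x$. An arc element $dz$ therefore subtends at $x$ an angle of at least $(\delta/k)|dz|/|z-x|^2$, and so

$$\oint\frac{|dz|}{|z-x|^2}\le\frac{2\pi k}{\delta}.$$

By the spectral theorem, $\oint\|(z\mathbf I-\mathbf Y)^{-1}u\|_2^2\,|dz|\le2\pi k/\delta$ for unit vectors $u$ and $\mathbf Y\in\{\widetilde{\mathbf Z},\mathbf D\}$. Now

$$p(\mathbf Z)-p(\mathbf D)=\mathbf P^{-1/2}\,\frac1{2\pi i}\oint p(z)(z\mathbf I-\widetilde{\mathbf Z})^{-1}\mathbf E\,(z\mathbf I-\mathbf D)^{-1}dz .$$

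Pairing the integral with two unit vectors and applying the Cauchy–Schwarz inequality gives $\|p(\mathbf Z)-p(\mathbf D)\|_2\le e\eta k/\delta$. □

**Theorem 3.6.** *In Problem 2.1, let $s$ be Lipschitz on $\bar\Omega$. Then, for all $k\ge1$ and all initial residuals, the PMHSS iteration matrix and PMHSS-GMRES satisfy*

$$\|\mathbf L^k\|_2\le Ck\,2^{-k/2},\qquad\|\mathbf r^{(k)}\|_2\le Ck(\sqrt2-1)^k\|\mathbf r^{(0)}\|_2 .$$

*Suppose in addition that $s$ is nonconstant and $C^1$, and that $|s|\le1-\delta$ and $|Q(u,u)|\le(1-\delta)P(u,u)$ for some $\delta>0$. Then*

$$c\min\{k,h^{-1}\}\le\Gamma_k\le C\min\{k,h^{-1}\}.$$

*Proof.* Let $\mathbf D$ be the diagonal matrix of nodal values of $s$, so that $\mathbf Du=I_h(su)$. At a point $x$ inside an element $K$,

$$|s(x)\nabla u-\nabla I_h(su)|=\big|\nabla I_h\big((s(x)-s)u\big)\big|\le C\max_K|u|.$$

It follows that $|Q(u,v)-P(\mathbf Du,v)|\le Ch^{d/2}\|u\|_2\|v\|_E$ for $u,v\in V_h$. In other words, $\|\mathbf P^{-1/2}(\mathbf Q-\mathbf P\mathbf D)\|_2\le Ch^{d/2}$. Coercivity gives $\|\mathbf P^{-1/2}\|_2\le Ch^{-d/2}$, and hence $\eta\le C$. The assertions follow from Theorems 3.1 and 3.5 and from (2.3). □

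**Remark 3.3.** Theorem 3.6 uses no elliptic regularity: $a$ may be discontinuous and $\Omega$ need not be convex. Some regularity of $s$ is necessary, since by Theorem 3.3(i) a jump makes $\|\mathbf L\|_2$ unbounded as $h\to0$.

## 4 Model Problems

In this section we treat three examples analytically.

**Example 4.1.** *Take Problem 2.1 on $\Omega=(-1,1)$, with a Dirichlet condition at $-1$ only, $a=1$, $s(x)=x$, $c_1=c_2=0$, and $n$ elements of length $h=2/n$.*

Define $(\mathbf Gu)_j=u_j-u_{j-1}$ with $u_0=0$, and let $s_j$ be the midpoint of the $j$-th element. Then $\mathbf P=h^{-1}\mathbf G^T\mathbf G$ and $\mathbf Z=\mathbf G^{-1}\operatorname{diag}(s_j)\mathbf G$. The argument of Forsythe and Straus [8] determines $\kappa_\star$ exactly.

Let $\mathbf N=\mathbf G\mathbf G^T$, let $\Delta=\operatorname{diag}(1,2,\dots,2)$ be its diagonal, and let $\mathbf J=\operatorname{diag}((-1)^j)$. The positive vector $y_j=\cos\frac{(j-1)\pi}{2n}$ satisfies $\mathbf Ny=\lambda\Delta y$ with $\lambda=1-\cos\frac\pi{2n}$, so $\lambda$ is the smallest eigenvalue of this pencil. Since $\mathbf J\mathbf N\mathbf J=2\Delta-\mathbf N$, the largest is $2-\lambda$.

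The choice $\mathbf X=\mathbf G^{-1}\Delta^{1/2}$ thus gives $\kappa_\star^2\le(2-\lambda)/\lambda$. Conversely, if $f(s_j)=(-1)^j$, then $f(\mathbf Z)^T$ maps $\mathbf G^Ty$ to $\mathbf G^T\mathbf Jy$, which multiplies the squared norm by $(2-\lambda)/\lambda$. Therefore

$$\kappa_\star=\cot\frac{\pi}{4n}.$$

As $\sqrt{\kappa_2(\mathbf P)}\sim4n/\pi$, the eigenvector matrix of [1, Theorem 3.2] with $\alpha=1$ is asymptotically optimal here, including the constant.

This example also shows that the GMRES bound of Theorem 3.6 has the right order. Take $\mathbf r^{(0)}=\mathbf 1$, the vector of ones, and let $x_j=-1+jh$. Then

$$\big(p(\mathbf Z^T)\mathbf 1\big)_j=h^{-1}\Big[(1-x_{j-1})\,p\big(x_{j-1}+\tfrac h2\big)-(1-x_j)\,p\big(x_j+\tfrac h2\big)\Big].$$

Put $g(x)=(1-x)p(x)$. For fixed $k$ and $n\to\infty$, the Hermitian form $\|p(\mathbf Z^T)\mathbf 1\|_2^2/n$ converges to the positive definite form $\frac12\int_{-1}^1|g'|^2$. The minima under the constraint $p(-i)=1$ therefore converge as well.

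Expand $g'=\sum_{j=0}^k\gamma_j\sqrt{2j+1}\,\mathcal P_j$ in Legendre polynomials, so that the limiting form is $\sum|\gamma_j|^2$. We have $(2j+1)\int_1^z\mathcal P_j=\mathcal P_{j+1}(z)-\mathcal P_{j-1}(z)$ for $j\ge1$. Also $|\mathcal P_j(-i)|\le C(j+1)^{-1/2}(1+\sqrt2)^j$ by [16, Theorem 8.21.1]. Hence

$$\sqrt2=|g(-i)|\le C\sum_{j=0}^k|\gamma_j|\frac{(1+\sqrt2)^j}{j+1}\le\frac{C(1+\sqrt2)^k}{k}\Big(\sum_{j=0}^k|\gamma_j|^2\Big)^{1/2}.$$

We conclude that

$$\lim_{n\to\infty}\frac{\|\mathbf r^{(k)}\|_2}{\|\mathbf r^{(0)}\|_2}\ge ck(\sqrt2-1)^k,\qquad k\ge1.$$

**Example 4.2.** *(Compare [1, Example 4.2].) On the unit square with Dirichlet conditions, let $\mathbf W$ and $\mathbf T$ be the finite element matrices of $-\nabla^2-\pi^2$ and $-\nabla\cdot\mu\nabla+10\pi$, where the damping coefficient $\mu\in C^1(\bar\Omega)$ is positive.*

If $\mu$ is constant, then $\mathbf T-\mu\mathbf W$ is a positive multiple of the mass matrix. The eigenvectors can be chosen orthonormal in $L^2$, and so $\kappa_\star\le C$.

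For every nonconstant $\mu$, Theorem 3.1 applies with $s=(1-\mu)/(1+\mu)$, and $\kappa_\star$ has order $h^{-1}$. Both operators are coercive, so Theorem 3.6 applies in full and the convergence remains mesh-independent.

**Example 4.3.** *(See [1, Example 4.3].) For $m\ge3$, let $\mathbf B=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{m\times m}$ and $\mathbf S=\mathbf e_1\mathbf e_m^T+\mathbf e_m\mathbf e_1^T$. The matrices of that example can be written as*

$$\mathbf T=\mathbf I\otimes\mathbf B+\mathbf B\otimes\mathbf I,\qquad\mathbf W=10\mathbf T-\mathbf C,\qquad\mathbf C=10\,\mathbf I\otimes\mathbf S+\mathbf S\otimes\mathbf I,$$

*and its right-hand side is $\mathbf b=(1+i)\mathbf A\mathbf 1$.*

The eigenvector condition numbers reported in [1] for $m=16$, $32$ and $64$ are $11.86$, $20.41$ and $20.58$. The apparent saturation cannot persist for any value of $\alpha$.

**Theorem 4.1.** *In Example 4.3,*

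$$\sqrt{m-1}\le\kappa_\star\le\sqrt{12m}.$$

*For the given right-hand side and zero initial guess, PMHSS-GMRES nevertheless reaches the relative residual $10^{-6}$ within 18 steps for every $m$.*

*Proof.* Call the $4(m-1)$ outermost grid nodes *boundary* nodes and the others *interior* nodes. We have $\mathbf Z=\frac9{11}\mathbf I-\frac2{11}\mathbf P^{-1}\mathbf C$. The eigenvalues of $\mathbf C$ are $10\epsilon+\epsilon'$ with $\epsilon,\epsilon'\in\{0,\pm1\}$, and they vanish only for $\epsilon=\epsilon'=0$. Thus the eigenspace of $\mathbf Z$ for $\frac9{11}$ consists of the vectors that vanish on the boundary.

The matrix $\mathbf T\mathbf Z$ is symmetric, so the other eigenspaces span the $\mathbf T$-orthogonal complement of this eigenspace. That complement is the space $\mathcal H$ of vectors $u$ for which $\mathbf Tu$ vanishes in the interior. Note that $\mathbf 1\in\mathcal H$.

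Let $f$ equal $-1$ at $\frac9{11}$ and $1$ elsewhere. Let $v$ equal $m/(m-2)$ at interior nodes and zero on the boundary. Then $f(\mathbf Z)(\mathbf 1-v)=\mathbf 1+v$, and (2.1) gives

$$\kappa_\star^2\ge\frac{\|\mathbf 1+v\|_2^2}{\|\mathbf 1-v\|_2^2}=\frac{4(m-1)+(2m-2)^2}{4(m-1)+4}=m-1.$$

For the upper bound, order the interior nodes first and partition $\mathbf T$ accordingly. The vectors in $\mathcal H$ are $u=(\mathbf Hg,g)$ with $\mathbf H=-\mathbf T_{11}^{-1}\mathbf T_{12}$. They satisfy $\mathbf Tu=(0,\Sigma g)$, where $\Sigma$ is the Schur complement.

Now $\mathbf T$ is a graph Laplacian plus the nonnegative matrix $\operatorname{diag}(\mathbf T\mathbf 1)$, whose boundary entries are at least one. Moreover, each boundary node has two boundary neighbours. Hence

$$\mathbf I\preceq\Sigma\preceq\mathbf T_{22}\preceq6\mathbf I. \tag{4.1}$$

The matrix $\mathbf H$ is nonnegative with row sums one. Its nonzero column sums are values of $\mathbf T_{11}^{-1}\mathbf 1$ at nodes adjacent to the boundary. By the discrete maximum principle, $\mathbf T_{11}^{-1}\mathbf 1\le(j-1)(m-j)/2$ in either grid coordinate $j$. Therefore

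$$\|\mathbf H\|_2^2\le\|\mathbf H\|_1\|\mathbf H\|_\infty\le(m-2)/2.$$

Choose a real $\mathbf T$-orthonormal eigenbasis of $\mathcal H$, and let the columns of $\mathbf Y$ be its boundary parts. By (4.1), the singular values of $\mathbf Y$ lie in $[6^{-1/2},1]$. With $\nu=\sqrt{2/m}$, an eigenvector matrix is

$$\mathbf X=\begin{pmatrix}\mathbf I&\nu\mathbf H\\0&\nu\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf I&0\\0&\mathbf Y\end{pmatrix}.$$

Both block columns of the first factor have norm at most $1$, and both block rows of its inverse have norm at most $\sqrt{m/2}$. Hence $\kappa_2(\mathbf X)\le\sqrt2\cdot\sqrt m\cdot\sqrt6=\sqrt{12m}$.

Finally, $\mathbf b$ vanishes in the interior, so $\mathbf b=\mathbf Tu$ with $u\in\mathcal H$, and $p(\mathbf Z^T)\mathbf b=\mathbf Tp(\mathbf Z)u$. By (4.1), $y^*\mathbf Ty\le\|\mathbf Ty\|_2^2\le6\,y^*\mathbf Ty$ for $y\in\mathcal H$. Since $\mathbf Z$ is self-adjoint with respect to $\mathbf T$ and preserves $\mathcal H$,

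$$\|p(\mathbf Z^T)\mathbf b\|_2\le\sqrt6\,\|p\|_\infty\|\mathbf b\|_2 .$$

Take $p=\mathcal T_{18}/\mathcal T_{18}(-i)$ in (2.2) and note that $|\mathcal T_{18}(-i)|=3880899>\sqrt6\cdot10^6$. □

## 5 Concluding Remarks

For Problem 2.1 with a smoothly varying contrast, or with a two-material corner in the plane, no choice of eigenvectors or of $\alpha$ improves the order $h^{-1}$ of the condition number found in [1]. The value $1$ obtained there for normal matrices can be destroyed by an arbitrarily small variation of the coefficients.

Under the hypotheses of Theorem 3.6, however, this ill-conditioning is fully visible only to polynomials whose degree is of order $h^{-1}$. A Lipschitz contrast costs GMRES at most a factor of order $k$ after $k$ steps, and Example 4.1 shows that this cost occurs. The bounds on $\kappa_\star$ and $\Gamma_k$ concern only $\mathbf P^{-1}\mathbf Q$, so they also apply when one real diffusion operator of this type preconditions another.

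Two questions remain open. We do not know whether the lower bound $ch^{-1/2}$ holds for every nonconstant measurable contrast; under its hypotheses, Theorem 3.4 gives divergence without a rate. Nor have we determined the order of $\kappa_\star$ for anisotropic principal coefficients that are not pointwise proportional.
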